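# Gated HiPPO Is Universal at an Exponential Price: A Dimension-Free Bound for Single Structured LSSLs with Linear Readout

Claude

*Autonomous unpublished manuscript*

## Abstract

Many current sequence models let each token choose the transition of a Linear State Space Layer (LSSL) from a cheap structured family. We ask whether a large or infinite state can make up for this restriction. We first show that one gated layer built from the infinite-dimensional HiPPO represents every function of words of bounded length. Our main result determines the cost of this universality. We define the *flux* of a transition, which is bounded independently of the state dimension for diagonal, diagonal-plus-low-rank, banded and bilinear HiPPO contractions. Consider a single layer with contractive transitions of flux at most $r\ge1$ and a linear readout, reading $L$ uniformly random elements of a finite group. Its correlation with a normalized coefficient of an $n$-dimensional irreducible representation of their product is at most $R\,(32(r/n)^{1/3})^{L-2}$. Here $R$ is the product of the norms of the first state and the readout. Conversely, HiPPO matrices with $r$ inputs compute this coefficient exactly with $R\le\sqrt n\lceil n/r\rceil^L$.

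## 1 Introduction

State space layers are now a standard alternative to attention for long sequences. The first successful ones used a fixed HiPPO matrix [5, 6, 7]. Later ones, such as Mamba [4] and DeltaProduct [14], let the current token select the transition. To keep the cost linear in the state dimension, they restrict the transition to a structured family. The usual test of what this restriction loses is *state tracking*, in which the layer reads elements of a group and must report their product.

Diagonal layers have known limitations in terms of circuit complexity [8], finite precision [3, 13] and approximation [10]. Dense layers are universal with a linear readout [10], and so are block-diagonal and diagonal-plus-low-rank layers when the block size or rank may grow [18]. One layer with $m-1$ Householder factors per token tracks the symmetric group $S_m$ [3, 14].

Takabatake and Yaguchi [16] identified the HiPPO matrix with a weighted integral operator and solved the resulting infinite-dimensional LSSL explicitly. They observed that the weight matters only through its norm $\theta$. Their operator has infinitely many states, but only one number, a running integral, passes any point of the state axis. This raises the question of what limits a gated layer: the number of its states, or the amount that can pass between them.

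In this paper, we answer the question for a single layer with a linear readout.

- With token-dependent weights, the infinite-dimensional HiPPO is universal for words of bounded length (Theorem 1).
- If the transitions are contractions of flux at most $r$, tracking a representation of dimension $n$ much larger than $r$ requires a gain exponential in the sequence length. This holds at every state dimension, including infinity (Theorems 2 and 3). The explicit solution of [16] shows that the flux of its layer is at most $\theta$.
- HiPPO matrices with $r$ inputs match this bound up to a constant factor in the exponent, when $n/r$ is large (Theorem 4).

For state dimension much smaller than $n$, estimates of this kind belong to the theory of quasirandom groups [2, 9], and they pass directly to block-diagonal layers. The new point is to remove the dimension for transitions that couple all states. We do so with Cuculescu's projections [1], used as in noncommutative Calderón–Zygmund theory [11], and an estimate modeled on Peller's description of trace-class Hankel operators [12].

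## 2 Background

**Gated LSSL** The state space is $H=L^2(\mathbb R,\mu)$, where $\mu$ is a Borel measure that is finite on bounded sets. This includes $\mathbb C^N$, $\ell^2$ and $L^2([0,N])$. Inner products are linear in the second argument. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms.

**Definition 1.** A *gated LSSL* maps tokens $g_1,\dots,g_L$ from a finite set to
$$
y=\langle c(g_L),h_L\rangle,\qquad h_l=A_l(g_l)h_{l-1}+b_l(g_l). \tag{1}
$$
Here $h_0\in H$ is fixed. The bounded operators $A_l(g)$ and the vectors $b_l(g),c(g)$ are arbitrary. The *gain* of the layer is
$$
R=\max_{g_1}\|h_1\|\cdot\max_g\|c(g)\|.
$$

**HiPPO with $r$ inputs** For a square-integrable weight $\chi$ whose values are row vectors in $\mathbb C^r$, and for $\omega\ge0$, put
$$
[\mathcal F_{\chi,\omega}f](x)=-\chi(x)\int_0^x\chi(\xi)^*f(\xi)\,d\xi-\omega f(x),\qquad f\in L^2([0,N]).
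$$
For $r=1$, this is the infinite-dimensional HiPPO of [16]. Its matrix version is
$$
(F_{\chi,\omega})_{ij}=-\begin{cases}\chi_i\chi_j^*&(i>j)\\ \tfrac12|\chi_i|^2+\omega&(i=j)\\ 0&(i<j).\end{cases}
$$
The choice $\chi_i=\sqrt{2i+1}$, $\omega=\frac12$ gives the original HiPPO matrix.

In both versions $F+F^*=-\chi\chi^*-2\omega I\le0$. Hence the *exact transition* $e^F$ and the *bilinear transition* $(I+F/2)(I-F/2)^{-1}$ are contractions. A step size can be absorbed into $\chi$ and $\omega$. In a *gated HiPPO layer*, the weight $\chi$ depends on the token.

## 3 Gated HiPPO and its flux

Changing only the signs of the original weight is enough for universality. The proofs are collected in Appendix A.

Partition $[0,N]$ into measurable sets $E_0,\dots,E_d$, each of which meets every subinterval in positive measure. Such a partition is obtained by placing disjoint Cantor sets of positive measure in the rational intervals.

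**Theorem 1.** Let the tokens be $1,\dots,d$, let $\varepsilon>0$ and $\omega\ge0$, and set
$$
\chi_a(x)=\varepsilon\sqrt{2x+1}\,\bigl(1-2\cdot\mathbb 1_{E_a}(x)\bigr),\quad A_l(a)=\exp(\mathcal F_{\chi_a,\omega}),\quad b_l=0,\quad h_0=\sqrt{2x+1}.
$$
For every $L$ and every complex function $f$ on words of length at most $L$, there is $c\in L^2([0,N])$ such that $\langle c,h_l\rangle=f(g_1,\dots,g_l)$ for all these words.

Thus no algebraic identity limits this layer, and a lower bound must involve the gain. We obtain one from the following quantity.

**Definition 2.** Let $P_x$ be multiplication by $\mathbb 1_{(-\infty,x]}$ on $H$. The *flux* of a bounded operator $T$ is
$$
\varphi(T)=\sup_x\|[P_x,T]\|_1,\qquad [P_x,T]=P_xT-TP_x.
$$

Measuring commutators with projections in a normed ideal is a classical idea in perturbation theory [17]. Many transitions used in practice have small flux.

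**Proposition 1.**

(a) A contraction $T$ satisfies $\varphi(T)\le\sup_x\operatorname{rank}[P_x,T]$. In particular, diagonal matrices have flux $0$. A contraction has flux at most $2r$ if it is any of the following:

- a diagonal matrix plus a matrix of rank $r$, such as a product of $r$ factors $I-\beta kk^*$;
- a matrix with $T_{ij}=0$ for $|i-j|>r$, such as a block-diagonal matrix with blocks of size $r$;
- the combined transition of a chain of any number of diagonal layers, each passing $r$ numbers per token linearly to the next.

The flux of a direct sum of heads is the largest flux of a head.

(b) The bilinear transition of a HiPPO with $r$ inputs, finite- or infinite-dimensional, has flux at most $r$.

(c) For $r=1$, we have $\varphi(\exp\mathcal F_{\chi,\omega})\le\theta:=\|\chi\|_{L^2}$.

## 4 The cost of state tracking

We first state an operator inequality. We then derive the lower bound from it and give a construction in the other direction.

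### 4.1 A dimension-free mixing inequality

For a random operator $U$ on a Hilbert space, define
$$
\delta(U)=\sup_{\|v\|=\|v'\|=1}\bigl(\mathbb E|\langle v,Uv'\rangle|^2\bigr)^{1/2}.
$$
Note that $\|\mathbb EU\|\le\delta(U)$.

An $n$-dimensional irreducible unitary representation, evaluated at a uniform group element, has $\delta(U)=n^{-1/2}$. A dense transition can follow it perfectly, since $\delta(\overline U\otimes U)=1$. A transition of small flux cannot.

**Theorem 2.** Let $(A,U)$ be a random pair taking finitely many values, where $A$ is a contraction on $H$ and $U$ is a contraction on any Hilbert space $K$. The two may depend on each other arbitrarily. If $\varphi(A)\le r$ always, with $r\ge1$, then
$$
\delta(A\otimes U)\le 32\,\bigl(r\,\delta(U)^2\bigr)^{1/3}. \tag{2}
$$

### 4.2 The lower bound

Let $G$ be a finite group. The tokens $g_1,\dots,g_L$ are independent and uniform in $G$, and $s_l=g_l\cdots g_1$. For $n\ge2$, let $K_n\subset L^2(G)$ be the span of the matrix coefficients of the irreducible representations of dimension at least $n$. The measure on $G$ is the uniform probability measure.

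**Theorem 3.** Let $L\ge2$ and $r\ge1$. Suppose that every $A_l(g)$ in (1) is a contraction of flux at most $r$. Then, for every $f\in K_n$ with $\mathbb E|f|^2=1$,
$$
\Bigl|\mathbb E\bigl[y\,\overline{f(s_L)}\bigr]\Bigr|\le R\,\Bigl(32\,(r/n)^{1/3}\Bigr)^{L-2}. \tag{3}
$$

For example, take $G=S_m$ and let $f$ be proportional to $\mathbb 1[s(1)=1]-1/m$. The task is then to follow one object through a sequence of shuffles, and $n=m-1$. A single contractive layer that achieves constant correlation with subexponential gain needs rank of order $m$, whatever its state size and number of heads. Within this class, the $m-1$ Householder factors of [3, 14] are therefore optimal up to a constant factor. By Proposition 1(c), the exact layer of [16] likewise needs $\theta$ of order at least $m$.

The bound survives several changes to the model.

**Corollary 1.** Let $f$ be as in Theorem 3, whose assumptions are kept except as stated.

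(a) If $\|A_l(g)\|\le\Gamma$ and $\varphi(A_l(g))\le\Gamma r$, then (3) holds with an extra factor $\Gamma^{L-1}$.

(b) Suppose $A_l$, $b_l$ and $c$ depend on the last $w$ tokens, and $L=wM$ with $M\ge2$. Then (3) holds with $r$, $L$ and $h_1$ replaced by $wr$, $M$ and $h_w$.

(c) Suppose $\|h_0\|\le1$ and $\|b_l(g)\|\le1$, and let the readout be a polynomial $y=\langle c,(1\oplus h_L)^{\otimes e}\rangle$ of degree $e$, with $c$ fixed. There is $n_0(r,e)$ such that the correlation is at most $3^e\|c\|\,2^{1-L}$ whenever $n\ge n_0(r,e)$.

### 4.3 A construction with HiPPO matrices

**Theorem 4.** Let $T_l(g)$ be arbitrary $n\times n$ contractions, let $\xi,\eta$ be unit vectors, and let $r,L\ge1$ be integers. There is a finite-dimensional gated HiPPO layer with $r$ inputs and bilinear transitions such that
$$
y=\langle\eta,T_L(g_L)\cdots T_1(g_1)\xi\rangle
$$
for all words of length $L$, and $R\le\lceil n/r\rceil^L$. Its weights depend on the token but not on the position. Its state dimension depends on $L$.

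**Corollary 2.** Let $\rho$ be an irreducible unitary representation of $G$ of dimension $n\ge2$, and let $f(s)=\sqrt n\langle\eta,\rho(s)\xi\rangle$ with unit vectors $\xi,\eta$. For integers $r\ge1$ and $L\ge2$, let $R_L$ be the infimum of the gain over all layers (1) with contractive transitions of flux at most $r$ and $\mathbb E|y-f(s_L)|^2\le\frac14$. Then
$$
\frac12\left(\frac{(n/r)^{1/3}}{32}\right)^{L-2}\le R_L\le\sqrt n\,\Bigl\lceil\frac nr\Bigr\rceil^L .
$$

So the gain stays bounded in $L$ when $r\ge n$, and grows exponentially when $r<n/32^3$.

**Remark 1.** Solvability does not decide this question when the state dimension is unrestricted. The transitions in Theorem 4 are triangular, yet for $r\ge n$ they follow representations of non-solvable groups with bounded gain. The affine group of $\mathbb F_p$ is solvable, yet its representation of dimension $p-1$ requires flux of order $p$.

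## 5 Conclusion

We showed that gating makes the infinite-dimensional HiPPO universal. We also showed that, for a single contractive layer with a linear readout, flux determines up to a constant factor the dimension of the representations that can be tracked with bounded gain. Adding states or heads does not raise this threshold.

The results have the following limits. The constant $32$ is not optimized, so the lower bound is asymptotic in $n/r$. The exponents $1/3$ and $1$ in Corollary 2 differ. We do not know whether $\theta$ of order $n$ suffices for the exact single-input layer. Finally, the bound does not cover general nonlinear readouts, or deep networks whose gates read the output of earlier layers.

## A Proofs

### A.1 The Proof of Theorem 1

*Proof.* It suffices to show that the states reached by distinct words are linearly independent. The parameter $\omega$ only rescales them, so we take $\omega=0$ and write $\mathcal F_a=\mathcal F_{\chi_a,0}$.

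Consider a series $\Lambda=\sum_u\lambda_uz_u$ in noncommuting variables $z_1,\dots,z_d$, with $\sum_u|\lambda_u|t^{|u|}<\infty$ for all $t>0$. We claim that $\Lambda(\mathcal F)h_0=0$ implies $\Lambda=0$.

Write $\Lambda=\lambda_\emptyset+\sum_az_a\Lambda_a$. Each $\Lambda_a$ satisfies the same summability condition. Define the continuous functions
$$
v_a(x)=\int_0^x\chi_a(\xi)\,[\Lambda_a(\mathcal F)h_0](\xi)\,d\xi .
$$
Dividing $\Lambda(\mathcal F)h_0=0$ by $\sqrt{2x+1}$ gives
$$
\lambda_\emptyset-\varepsilon\sum_a(1-2\cdot\mathbb 1_{E_a})v_a=0\quad\text{almost everywhere.}
$$
A continuous function that vanishes almost everywhere on some $E_j$ vanishes identically. The set $E_0$ gives $\lambda_\emptyset-\varepsilon\sum_av_a\equiv0$. The set $E_j$ then gives $v_j\equiv0$ for each $j\ge1$. Hence $\lambda_\emptyset=0$. Since $\chi_a$ never vanishes, we also get $\Lambda_a(\mathcal F)h_0=0$ for all $a$. Induction on the word length proves the claim.

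The state reached by a word is obtained from the series $e^{z_{g_l}}\cdots e^{z_{g_1}}$. The formal substitution $z_a\mapsto\log(1+z_a)$ turns these series into the Magnus polynomials $(1+z_{g_l})\cdots(1+z_{g_1})$. These have distinct top-degree monomials, so they are linearly independent. By the claim, so are the states. □

### A.2 The Proof of Proposition 1

*Proof.* Write $P=P_x$ and $P^\perp=I-P$.

(a) The commutator $[P,T]=PTP^\perp-P^\perp TP$ has norm at most $\|T\|\le1$, so its trace norm is at most its rank. In the first two examples, each of the two off-diagonal blocks has rank at most $r$.

For a chain, order the states layer by layer. Then $PTP^\perp=0$. If the cut lies in layer $i$, all influence across it passes through the input or the output of that layer, so $P^\perp TP$ has rank at most $2r$. For a direct sum placed side by side, a cut divides at most one head.

(b) The transition is $2Q-I$ with $Q=(I-F/2)^{-1}$, and $[P,2Q-I]=Q[P,F]Q$. Here $[P,F]=(P^\perp\chi)(P\chi)^*$ has rank at most $r$, so (a) applies.

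(c) We may take $\omega=0$. Put $\chi_-=P\chi$, $\chi_+=P^\perp\chi$ and $\theta_\pm=\|\chi_\pm\|$. Duhamel's formula and the identity $[P,\mathcal F]=\chi_+\chi_-^*$ give
$$
\|[P,e^{\mathcal F}]\|_1\le\int_0^1\|e^{(1-\tau)\mathcal F}\chi_+\|\,\|e^{\tau\mathcal F^*}\chi_-\|\,d\tau .
$$
With $Z(\xi)=\int_0^\xi|\chi_+|^2$, we have $\mathcal F^k\chi_+=\chi_+(-Z)^k/k!$. Summing gives the explicit formula of [16, Proposition 2]:
$$
e^{\tau\mathcal F}\chi_+=\chi_+\,J_0\bigl(2\sqrt{\tau Z}\bigr).
$$
Since $J_0(z)^2\le2/(\pi z)$ for $z>0$ [15, Theorem 7.31.2],
$$
\|e^{\tau\mathcal F}\chi_+\|^2=\int_0^{\theta_+^2}J_0\bigl(2\sqrt{\tau Z}\bigr)^2dZ\le\frac{2\theta_+}{\pi\sqrt\tau}.
$$
Reflecting the interval gives the same bound for $e^{\tau\mathcal F^*}\chi_-$, with $\theta_-$ in place of $\theta_+$. Now $\theta_+\theta_-\le\theta^2/2$, and $\int_0^1(\tau(1-\tau))^{-1/4}d\tau\le\sqrt\pi$ by the Cauchy–Schwarz inequality. Therefore
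$$
\|[P,e^{\mathcal F}]\|_1\le\frac2\pi\cdot\frac\theta{\sqrt2}\cdot\sqrt\pi\le\theta .
$$
□

### A.3 The Proof of Theorem 2

Identify the coordinates of $\mathbb C^{2^D}$ with the dyadic subintervals of $[0,1)$ of length $2^{-D}$, which we call *leaves*. Below, $I$ and $J$ are dyadic intervals of length at least $2^{-D}$. We write $|I|$ for the length of $I$, $\hat I$ for its parent, and $A_{IJ}$ for the block of a matrix $A$ with rows in $I$ and columns in $J$.

An ordered pair $(I,J)$ with $|I|=|J|$ is *near* if the intervals are equal or adjacent. It is *separated* if it is not near but $(\hat I,\hat J)$ is near.

The first lemma shows that the flux controls all scales together.

**Lemma 1.** Every $2^D\times2^D$ matrix $A$ satisfies
$$
\sum_{(I,J)\text{ separated}}|I|\,\|A_{IJ}\|_1\le9\,\varphi(A).
$$

*Proof.* Fix the length $\ell=|I|$. Two adjacent parents with common endpoint $a$ produce three unordered separated pairs. The gaps of these pairs have lengths $\ell,2\ell,\ell$ and midpoints $a-\ell/2,\ a,\ a+\ell/2$. Give each pair a *window* of length $\ell/3$, centered at the midpoint of its gap. Windows of the same level are disjoint.

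If $x$ lies in the window of $\{I,J\}$, then every point of $I\cup J$ is at distance between $\ell/3$ and $13\ell/6$ from $x$. The ratio of these bounds is less than $8$. Fix $x$ and a residue class of levels modulo $3$. It follows that the intervals belonging to pairs of that class whose windows contain $x$ are mutually disjoint.

Let $P$ project onto the leaves lying entirely to the left of $x$. For these pairs, $A_{IJ}$ and $A_{JI}$ are, up to sign, blocks of $[P,A]$ with disjoint row sets and disjoint column sets. Testing $[P,A]$ against the direct sum of their polar factors shows that their trace norms sum to at most $\|[P,A]\|_1\le\varphi(A)$.

Summing over the three classes and integrating over $x\in[0,1]$ gives $\sum(|I|/3)\|A_{IJ}\|_1\le3\varphi(A)$. □

The second lemma is Cuculescu's construction [1], with a modification at the leaves. Let $K$ be finite-dimensional, and let $X_t,Y_t\in K$ satisfy
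$$
\|X_t\|^2+\|Y_t\|^2=2^{-D}\quad\text{for every leaf }t. \tag{4}
$$
Let $X_I$ and $Y_I$ be the matrices with columns $X_t$ and $Y_t$ for $t\subset I$.

**Lemma 2.** For every $k>0$, there are orthogonal projections $p_I,q_I$ on $K$ with $q_{\hat I}=p_I+q_I$, where $q_{\hat I}$ is the identity for $I=[0,1)$, such that:

1. $\|q_IX_I\|^2\le|I|/k$ and $\|q_IY_I\|^2\le|I|/k$, and both vanish if $I$ is a leaf;
2. $\sum_I\bigl(\|p_IX_I\|_2^2+\|p_IY_I\|_2^2\bigr)\le1$;
3. $\sum_I|I|\operatorname{rank}p_I\le k+2$.

*Proof.* Proceed from the root downward. Given $q_{\hat I}$, put
$$
W_I=|I|^{-1}q_{\hat I}\,(X_IX_I^*+Y_IY_I^*)\,q_{\hat I}.
$$
If $I$ is not a leaf, let $p_I$ be the spectral projection of $W_I$ for $(1/k,\infty)$. If $I$ is a leaf, let $p_I$ project onto the range of $W_I$. In both cases $p_I\le q_{\hat I}$, and we set $q_I=q_{\hat I}-p_I$. This gives property 1.

For a fixed leaf $t$, the projections $p_I$ with $I\supset t$ are mutually orthogonal. Bessel's inequality and (4) give property 2.

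If $I$ is not a leaf, then
$$
|I|\operatorname{rank}p_I\le k|I|\operatorname{Tr}(p_IW_I)=k\bigl(\|p_IX_I\|_2^2+\|p_IY_I\|_2^2\bigr).
$$
At a leaf, $\operatorname{rank}p_I\le2$. Summing gives property 3. □

*Proof of Theorem 2.* Put $\delta=\delta(U)\le1$. We may assume $\delta>0$. By homogeneity, it suffices to show that
$$
\mathcal B=\langle Y,(A\otimes U)X\rangle\quad\text{satisfies}\quad(\mathbb E|\mathcal B|^2)^{1/2}\le16\,(r\delta^2)^{1/3} \tag{5}
$$
for a dense set of deterministic $X,Y\in H\otimes K$ with $\|X\|^2+\|Y\|^2=1$.

**Step 1: reduction to (4).** By density, let $X$ and $Y$ be $K$-valued step functions on finitely many intervals $(x_{j-1},x_j]$. Compress $A$ to the corresponding scalar step functions, and compress $U$ to the span of the values of $X$ and $Y$. This leaves $\mathcal B$ unchanged. It does not increase the norms, the flux or $\delta(U)$. So we may assume that $H=\mathbb C^N$ and $\dim K<\infty$.

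By density again, assume that $\|X_j\|^2+\|Y_j\|^2=m_j2^{-D}$ with positive integers $m_j$. Let $V:\mathbb C^N\to\mathbb C^{2^D}$ be the isometry that sends the $j$th basis vector to the normalized indicator of the $j$th run of $m_j$ consecutive leaves. Replace $X,Y,A$ by $(V\otimes I)X$, $(V\otimes I)Y$, $VAV^*$. Then $\mathcal B$ is unchanged and (4) holds.

At a cut between two runs, the trace norm of the commutator is unchanged. A cut inside a run adds a projection $Q$ for which $QV$ has rank at most one, and this adds at most $2$ to the trace norm. Thus we now have $\varphi(A)\le r+2\le3r$.

**Step 2: decomposition.** Take the projections of Lemma 2. They depend only on $X$, $Y$ and $k$, so they are deterministic. For projections $\pi,\pi'$ on $K$, put
$$
\mathcal B_{IJ}(\pi,\pi')=\sum_{t\subset I,\ s\subset J}A_{ts}\,\langle\pi Y_t,U\pi'X_s\rangle .
$$
This is the entrywise pairing of $A_{IJ}$ with $Y_I^*\pi U\pi'X_J$. Since $\|A_{IJ}\|\le1$,
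$$
|\mathcal B_{IJ}(\pi,\pi')|\le\min\Bigl\{\|A_{IJ}\|_1\,\|Y_I^*\pi U\pi'X_J\|,\ \ \|Y_I^*\pi U\pi'X_J\|_1\Bigr\}. \tag{6}
$$
For a near pair,
$$
\mathcal B_{IJ}(q_{\hat I},q_{\hat J})=\mathcal B_{IJ}(q_{\hat I},p_J)+\mathcal B_{IJ}(p_I,q_J)+\mathcal B_{IJ}(q_I,q_J).
$$
The last term vanishes at the leaves. Otherwise it splits over the four pairs of children, each of which is near or separated. Every near pair below the root has near parents. Starting at the root and expanding each near pair in turn, we obtain $\mathcal B=\mathcal B_{\rm sep}+\mathcal B_{\rm near}$, where
$$
\mathcal B_{\rm sep}=\sum_{\text{separated}}\mathcal B_{IJ}(q_{\hat I},q_{\hat J}),\qquad
\mathcal B_{\rm near}=\sum_{\text{near}}\bigl(\mathcal B_{IJ}(q_{\hat I},p_J)+\mathcal B_{JI}(p_J,q_I)\bigr).
$$
In the last term we have exchanged the names of $I$ and $J$.

**Step 3: separated pairs.** Property 1, applied to the parents, shows that $\|q_{\hat I}Y_I\|$ and $\|q_{\hat J}X_J\|$ are at most $(2|I|/k)^{1/2}$. By the first bound in (6) and Lemma 1, for every value of $(A,U)$,
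$$
|\mathcal B_{\rm sep}|\le\frac2k\sum_{\text{separated}}|I|\,\|A_{IJ}\|_1\le\frac{54\,r}{k}. \tag{7}
$$

**Step 4: near pairs.** The second bound in (6) gives
$$
|\mathcal B_{IJ}(q_{\hat I},p_J)|\le\|p_JU^*q_{\hat I}Y_I\|_2\,\|p_JX_J\|_2,\qquad
|\mathcal B_{JI}(p_J,q_I)|\le\|p_JUq_IX_I\|_2\,\|p_JY_J\|_2 .
$$
The right-hand sides do not involve $A$. Each $J$ is near at most three intervals. Hence the Cauchy–Schwarz inequality and property 2 give
$$
|\mathcal B_{\rm near}|^2\le3\sum_{\text{near}}\bigl(\|p_JU^*q_{\hat I}Y_I\|_2^2+\|p_JUq_IX_I\|_2^2\bigr).
$$
For a deterministic vector $v$, both $\mathbb E\|p_JUv\|^2$ and $\mathbb E\|p_JU^*v\|^2$ are at most $\delta^2\|v\|^2\operatorname{rank}p_J$. Also, $\|X_I\|_2^2+\|Y_I\|_2^2=|I|=|J|$ by (4). Property 3 now gives
$$
\mathbb E|\mathcal B_{\rm near}|^2\le9\delta^2\sum_J|J|\operatorname{rank}p_J\le9\delta^2(k+2). \tag{8}
$$

**Step 5: choice of $k$.** Take $k=12(r/\delta)^{2/3}$. Since $r/\delta\ge1$, we have $k+2\le14(r/\delta)^{2/3}$. By (7) and (8),
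$$
(\mathbb E|\mathcal B|^2)^{1/2}\le\bigl(\tfrac92+3\sqrt{14}\bigr)(r\delta^2)^{1/3}\le16\,(r\delta^2)^{1/3}.
$$
This is (5). □

### A.4 The Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Let $[\lambda(g)f](s)=f(g^{-1}s)$, and let $U=\lambda(g)|_{K_n}$ for uniform $g$.

We first recall the standard quasirandomness estimate $\delta(U)^2\le1/n$ [2]. For a unit vector $v$, the operator $\mathbb E[Uvv^*U^*]$ is positive, has trace one, and commutes with $\lambda$. Its eigenspaces are subrepresentations of $K_n$, so they have dimension at least $n$. Its norm is therefore at most $1/n$, which is the estimate.

By Theorem 2,
$$
\bigl\|\mathbb E_g[A_l(g)\otimes\lambda(g)|_{K_n}]\bigr\|\le\gamma:=32(r/n)^{1/3}.
$$

Define $\Phi_l(s)=\mathbb E[h_l\mid s_l=s]$, an element of $H\otimes L^2(G)$. For $l\ge2$, the token $g_l$ is independent of the past, and it is also independent of $s_l$. Hence
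$$
\Phi_l=\mathbb E_g[A_l(g)\otimes\lambda(g)]\,\Phi_{l-1}+\mathbb E_g\,b_l(g).
$$
Let $\Pi$ be the orthogonal projection onto $K_n$. It commutes with $\lambda$ and annihilates constant functions. Therefore
$$
\|\Pi\Phi_l\|\le\gamma^{l-1}\|\Phi_1\|\le\gamma^{l-1}\max\|h_1\|. \tag{9}
$$
In the same way, $\psi(s)=\mathbb E[y\mid s_L=s]$ equals $\mathbb E_g\langle c(g),A_L(g)\Phi_{L-1}(g^{-1}s)\rangle$ plus a constant. Thus
$$
\|\Pi\psi\|\le\max\|c\|\cdot\|\Pi\Phi_{L-1}\|\le R\gamma^{L-2}.
$$
Finally, $\mathbb E[y\overline{f(s_L)}]=\langle f,\Pi\psi\rangle$, which proves (3). □

*Proof of Corollary 1.* (a) In the proof above, $\gamma$ becomes $\Gamma\gamma$, and the last transition contributes one more factor $\Gamma$.

(b) Condition on all tokens except $g_1,g_{w+1},g_{2w+1},\dots$. In each block of $w$ steps, the coefficients then depend only on the first token of that block. The group product of the block is a bijective function of this token, so it is uniform. The product of the $w$ transitions is a contraction. Its flux is at most $wr$, because $[P,ST]=[P,S]T+S[P,T]$. Apply Theorem 3 to the $M$ blocks and average over the conditioning.

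(c) Place the new coordinate to the left of all the others. Then $1\oplus h_l=\tilde A_l(1\oplus h_{l-1})$, where
$$
\tilde A_l=\begin{pmatrix}1&0\\ b_l&A_l\end{pmatrix}.
$$
The operator $\tilde A_l/2$ is a contraction of flux at most $(r+1)/2\le r$. Put $\delta_0=n^{-1/2}$ and $\delta_{j+1}=32(r\delta_j^2)^{1/3}$. Applying Theorem 2 $e$ times gives
$$
\delta\bigl((\tilde A_l/2)^{\otimes e}\otimes U\bigr)\le\delta_e .
$$
For fixed $r$ and $e$, we have $\delta_e\to0$ as $n\to\infty$. Choose $n_0$ so that $2^e\delta_e\le\frac12$ for $n\ge n_0$. The argument for (9) now applies to the states $(1\oplus h_l)^{\otimes e}$ with $\gamma=\frac12$. Since $\|1\oplus h_1\|\le3$, the claim follows. □

### A.5 The Proofs of Theorem 4 and Corollary 2

**Lemma 3.** Let $M_1,\dots,M_b$ be $r\times r$ unitary matrices. Consider the operator on $(\mathbb C^r)^{b+1}$ that sends block $j-1$ to block $j$ by $M_j$ and annihilates block $b$. It is the bilinear transition of a HiPPO matrix with $r$ inputs.

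*Proof.* Put $V_0=I$, $V_j=-M_jV_{j-1}$ and $V=\operatorname{diag}(V_0,\dots,V_b)$. Let $\chi$ be the stack of the blocks $2V_j$, and let $S$ be the nilpotent block shift. The diagonal blocks of $F=F_{\chi,0}$ are $-2I$, and its $(i,j)$ block for $i>j$ is $-4V_iV_j^*$. Hence
$$
F/2=-V(I+S)(I-S)^{-1}V^*,\qquad (I+F/2)(I-F/2)^{-1}=-VSV^*.
$$
The $(j,j-1)$ block of $-VSV^*$ is $-V_jV_{j-1}^*=M_j$. □

*Proof of Theorem 4.* Let $m=\lceil n/r\rceil$. Pad all vectors and matrices with zeros to dimension $mr$, and split them into blocks of size $r$. The target equals
$$
\sum_{i_0,\dots,i_L}\bigl\langle\eta_{i_L},\,T_L(g_L)_{i_Li_{L-1}}\cdots T_1(g_1)_{i_1i_0}\,\xi_{i_0}\bigr\rangle .
$$
Each block $T$ is a contraction. Writing $T=W|T|$ with $W$ unitary, we see that $T$ is the average of the two unitaries $W\bigl(|T|\pm i\sqrt{I-|T|^2}\bigr)$. The target is therefore a finite sum
$$
\sum_\nu\alpha_\nu\bigl\langle\eta^\nu,\,M^\nu_L(g_L)\cdots M^\nu_1(g_1)\,\xi^\nu\bigr\rangle
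$$
with unitary matrices $M_l^\nu(g)$, unit vectors $\xi^\nu,\eta^\nu$ and weights $\alpha_\nu\ge0$. Moreover,
$$
\sum_\nu\alpha_\nu=m^{L-1}\Bigl(\sum_i\|\eta_i\|\Bigr)\Bigl(\sum_i\|\xi_i\|\Bigr)\le m^L .
$$

For each $\nu$, take consecutive blocks $(\nu,0),\dots,(\nu,L)$. By Lemma 3, each token $g$ has a weight whose transition sends $(\nu,l-1)$ to $(\nu,l)$ by $M_l^\nu(g)$, and sends the end of each segment to the start of the next by the identity.

Let $b_l=0$. Let $h_0$ have the entries $\sqrt{\alpha_\nu}\,\xi^\nu$ at $(\nu,0)$, and let $c$ have the entries $\sqrt{\alpha_\nu}\,\eta^\nu$ at $(\nu,L)$, with zeros elsewhere. After $L$ steps, the output is the sum above, and
$$
R\le\|h_0\|\|c\|=\sum_\nu\alpha_\nu\le m^L .
$$
□

*Proof of Corollary 2.* By Schur orthogonality, $\mathbb E|f|^2=1$, and $f\in K_n$. If $\mathbb E|y-f(s_L)|^2\le\frac14$, then $|\mathbb E[y\overline{f(s_L)}]|\ge\frac12$, so Theorem 3 gives the lower bound.

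For the upper bound, apply Theorem 4 with $T_l=\rho$ and multiply $c$ by $\sqrt n$. The transitions have flux at most $r$ by Proposition 1(b). □
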